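# The Exact Price of Uncertainty in Causal Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-aware policy learners penalize estimated welfare so that the deployed rule is rarely poor. Existing theory bounds the regret of particular penalties, but does not identify the best protection available. We determine it for finite classes and finite outcome sets. Consider $n$ observations and $N$ candidate policy–nuisance pairs containing $M$ distinct policies. The minimax regret, measured by the level-$\alpha$ conditional value-at-risk (CVaR) of true welfare, is given by a finite-dimensional information formula in $\log M/n$, $\log N/n$ and $\log(1/\alpha)/n$. A sequential learner attains the formula, to any tolerance, at every sample size. A finite-sample converse matches it, including the constant, once $\log M\gg\log^2n$. The result holds separately at every distribution of the comparator's treatments and outcomes, so it yields a pointwise smallest uncertainty penalty. It also shows that an unknown propensity has a second-order cost without any outcome model, and that deploying mixtures of the candidate policies can be quadratically worse than optimal.

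## 1 Introduction

Causal policy learning chooses a treatment rule from data that reveal one potential outcome per unit. Empirical welfare maximization has the optimal worst-case rate under overlap (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Pessimistic methods subtract a penalty from estimated welfare and obtain bounds that depend on the comparator policy (Sakhi et al., 2024; Ryu et al., 2025). CUBO (Anonymous, 2026) splits welfare uncertainty into a sampling part and an estimation part, gives each a posterior, and maximizes a mean–CVaR reward.

These methods leave a basic question open: *how much lower-tail welfare can any learner guarantee?* There are three difficulties. First, a penalty that is optimal for evaluating a policy need not be optimal for choosing one. Second, a worst-case lower bound does not show that a comparator-dependent guarantee is tight at a given distribution. Third, the tail that matters is that of true welfare across samples, and it interacts with both policy and nuisance complexity.

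We answer the question with one formula. Our contributions are as follows.

- We characterize minimax CVaR regret, both for unrestricted learners and for learners that deploy a mixture of the candidate policies (Theorems 1 and 2). Neither overlap nor a known propensity is required.
- With known positive propensities, one learner attains the optimal mean-welfare penalty at all comparator distributions simultaneously, up to an explicit remainder (Theorem 3).
- We evaluate the formula in two models. This gives the sharp leading regret under an unknown propensity, and a quadratic gap between the two kinds of learner (Corollaries 2 and 3).

Section 2 gives the framework and Section 3 the formula and learner. Sections 4 and 5 state the results, and Section 6 their limits. Related work and proofs are in the appendices.

## 2 Causal and information framework

### 2.1 Causal policy learning

Treatments lie in a finite set $\mathcal A$ and outcomes in a finite set $\mathcal Y\subset[0,1]$. A unit has covariates $X$ in an arbitrary measurable space, and a full response $T=(A,(Y(a))_{a\in\mathcal A})$ in $\mathcal T=\mathcal A\times\mathcal Y^{\mathcal A}$. We observe $n$ independent copies of $(X,O)$ under a law $\mathcal P_0$, where $O=(A,Y(A))$. A possibly stochastic policy has welfare
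$$W(\pi)=\mathbb E_0\sum_a\pi(a\mid X)Y(a).$$

Let $Z=z(X)$ be a known stratum in a finite set $\mathcal Z$. Fix a finite label set $\mathcal S$ and a surjection $d:\mathcal S\to\mathcal A$. A *candidate* is a known map $s_j$ from covariates to labels, and its policy is $\pi_j=d\circ s_j$. A label thus carries a recommended treatment and, optionally, nuisance predictions. For each $(z,s)$, fix a nonempty compact convex set $\mathcal K(z,s)$ of laws on $\mathcal T$.

**Assumption 1 (Valid candidate).** *For the comparator $j$, the law of $T$ given $X$ belongs to $\mathcal K(Z,s_j(X))$ almost surely.*

The two main cases are the following.

- *Known propensity.* Take $\mathcal S=\mathcal A$ with $d$ the identity. Let $\mathcal K(z,s)$ contain all laws under which $A\sim e(\cdot\mid z)$ is independent of the potential outcomes.
- *Unknown propensity.* A label is a pair $(a,e)$, and $\mathcal K(z,(a,e))$ requires $A\sim e$ independently of the potential outcomes. A policy class $\Pi$ and a propensity class $\mathcal E$ give $|\Pi||\mathcal E|$ candidates. Under unconfoundedness, every policy belongs to a valid candidate if $\mathcal E$ contains the true propensity.

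The *profile* $\mu_j$ of candidate $j$ is the law of $(Z,s_j(X),T)$. Fix a nonempty compact convex set $\mathcal C$ of profiles whose conditional laws given $(z,s)$ lie in $\mathcal K(z,s)$. It may contain all such profiles, impose a coverage or noise condition, or be a single profile.

For $\alpha\in(0,1]$, the lower-tail CVaR is
$$\mathrm{CVaR}_\alpha(V)=\min\{\mathbb E[\zeta V]:0\le\zeta\le1/\alpha,\ \mathbb E\zeta=1\}.$$
The case $\alpha=1$ is the mean. For $M\le N$, a *design* consists of a covariate space, a stratum map, and at most $N$ candidates with at most $M$ distinct policies. Define
$$
\mathrm{Reg}_n(M,N,\alpha)=\sup_{\text{designs}}\ \inf_{\hat\pi}\ \sup_{(\mathcal P_0,j)}\Big\{W(\pi_j)-\mathrm{CVaR}_\alpha\big(W(\hat\pi)\big)\Big\}. \tag{1}
$$
The inner supremum is over pairs satisfying Assumption 1 and $\mu_j\in\mathcal C$. The CVaR is over the sample and the learner's randomization.

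We write $\mathrm{Reg}^{\rm all}$ when $\hat\pi$ is unrestricted, and $\mathrm{Reg}^{\rm in}$ when it must be a mixture $\sum_j\rho_j\pi_j$ with weights not depending on $x$. The second case includes maximizing any reward over the class or its convex hull. Statements without a superscript hold in both cases.

### 2.2 Decomposition of welfare uncertainty

A *configuration* consists of a finite-valued variable $U$, a stratum $Z=z(U)$, and three objects:

1. a law $P$ of $(U,S,T)$ with $P_{T\mid u,s}\in\mathcal K(z(u),s)$ and $P_{Z,S,T}\in\mathcal C$;
2. an arbitrary law $P'$ of $(U,S,O)$;
3. a kernel $Q(a\mid u)$ on treatments.

Put $D=d(S)$. Informally, $U$ is what can be learned about a unit without knowing which candidate is the comparator. The law $P'$ is the one that an unlucky sample resembles, and $Q$ is the vote of the competing policies.

Writing $I'$ for mutual information under $P'$, define
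$$
J_1=\underbrace{\mathbb E_{P'}\mathrm{KL}\big(P'_{D\mid U}\,\|\,Q(\cdot\mid U)\big)}_{\text{sampling uncertainty}}+\underbrace{I'(D;O\mid U)}_{\text{estimation uncertainty}},\qquad
J_2=J_1+I'(S;O\mid U,D), \tag{2}
$$
and $J_3=\mathrm{KL}(P'\|P_{U,S,O})$. The two parts of $J_1$ are the evidence about the comparator policy carried by covariates and by responses. They are counterparts of the two sources in CUBO. The cost $J_2$ adds the evidence about the nuisance, and $J_3$ measures how unlucky the sample is.

## 3 Method

### 3.1 Policy-targeted uncertainty quantification

The welfare gap of a configuration is $g=\mathbb E_PY(D)-v$, where
$$
v^{\rm all}=\mathbb E_P\max_a\mathbb E_P[Y(a)\mid U],\qquad v^{\rm in}=\mathbb E_P\sum_aQ(a\mid U)Y(a).
$$
Our uncertainty measure is
$$
\boxed{G(c_1,c_2,\beta)=\sup\{g:\ J_1\le c_1,\ J_2\le c_2,\ J_3\le\beta\}.} \tag{3}
$$
In statements about (1), we set
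$$c_1=\frac{\log M}n,\qquad c_2=\frac{\log N}n,\qquad\beta=\frac{\log(1/\alpha)}n.$$

Taking $U=(Z,S)$, $P'=P_{U,S,O}$ and $Q=\delta_D$ gives zero costs, so $G\in[-1,1]$. The function $G$ is nondecreasing. It is also concave, because two configurations can be mixed on disjoint values of $U$. The proof of Lemma 1 shows that $U$ needs at most $|\mathcal Z||\mathcal S||\mathcal T|+5$ values.

Clearly $G^{\rm all}\le G^{\rm in}$. In $G^{\rm all}$ one may take $Q=P'_{D\mid U}$, so the sampling term of (2) matters only for learners confined to the class.

**Comparison with posterior CVaR.** Take a known propensity, $\mathcal C=\{\mu\}$ and $\beta=0$. Replacing $D$ by a draw from $Q(\cdot\mid U)$ produces another profile $\nu$. Data processing gives
$$
G^{\rm in}(c,c,0)\le\sup_\nu\big\{\mathbb E_\mu Y(D)-\mathbb E_\nu Y(D):\ \mathrm{KL}(\mu_{Z,D,O}\|\nu_{Z,D,O})\le c\big\}.
$$
The right side is the relative-entropy penalty of Van Parys et al. (2021), which is the large-deviation form of a posterior tail penalty (Ganesh & O'Connell, 1999). It can be far too large. For the treat-all comparator with noisy outcomes it has order $\sqrt c$, whereas $g^{\rm in}\le\mathbb E[1-Q(1\mid U)]\le J_1\le c$.

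### 3.2 Learning objective

Fix $\varepsilon>0$. Lemma 1 supplies dual multipliers for (3): a function $\psi(z,s,t)$, a number $\lambda_0$, and $\lambda_1,\lambda_2,\lambda_3>0$. They satisfy
$$
\mathbb E_\mu\psi+\lambda_0+\lambda_1c_1+\lambda_2c_2+\lambda_3\beta\le G(c_1,c_2,\beta)+\varepsilon\quad\text{for all }\mu\in\mathcal C. \tag{4}
$$
Put $\omega=e^{-\lambda_0/\lambda_3}$.

Suppose we are given a stratum $z$, a law $q_1$ on $\mathcal A$, and a law $q_2$ on $\mathcal S$, with $\operatorname{supp}q_1=d(\operatorname{supp}q_2)$. We choose a treatment distribution $\sigma$ and strictly positive probability kernels $\Lambda_r(\cdot\mid o)$ on $\operatorname{supp}q_r$, for $r=1,2$. Set
$$
\xi(s,o)=\Big(\frac{q_1(d(s))}{\Lambda_1(d(s)\mid o)}\Big)^{\lambda_1/\lambda_3}\Big(\frac{q_2(s)}{\Lambda_2(s\mid o)}\Big)^{\lambda_2/\lambda_3}.
$$
We require, for all $s\in\operatorname{supp}q_2$ and $\nu\in\mathcal K(z,s)$,
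$$
\mathbb E_{T\sim\nu}\Big[Y(d(s))-\sum_a\sigma(a)Y(a)-\psi(z,s,T)+\lambda_3\{\omega\,\xi(s,O)-1\}\Big]\le\varepsilon. \tag{5}
$$
For the in-class learner we also require
$$\sigma=\bar q:=\frac{\lambda_1q_1+\lambda_2\,q_2\circ d^{-1}}{\lambda_1+\lambda_2}.$$
This is a convex program whose dimension does not depend on $n$, $M$ or $N$. Lemma 2 shows that it is always feasible.

### 3.3 Learning procedure

Start with uniform weights $\rho^{(1)}$ on the distinct policies and $\rho^{(2)}$ on the candidates. For $i=1,\dots,n$:

1. At a covariate value $x$, let $q_1$ be the law of $\pi(x)$ under $\rho^{(1)}$, and $q_2$ the law of $s_j(x)$ under $\rho^{(2)}$. Fix a solution of (5) for $(z(x),q_1,q_2)$, and set $\hat\pi_i(\cdot\mid x)=\sigma$.
2. Using the solution at $x=X_i$, update
$$
\rho^{(1)}(\pi)\leftarrow\rho^{(1)}(\pi)\frac{\Lambda_1(\pi(X_i)\mid O_i)}{q_1(\pi(X_i))},\qquad
\rho^{(2)}(j)\leftarrow\rho^{(2)}(j)\frac{\Lambda_2(s_j(X_i)\mid O_i)}{q_2(s_j(X_i))}.
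$$

Return $\hat\pi=n^{-1}\sum_i\hat\pi_i$. Both weight vectors remain positive and sum to one. When $\sigma=\bar q$, the output is a mixture of the candidate policies.

## 4 Theory

**Theorem 1 (Lower-tail welfare guarantee).** *For every $n$, every design, and every pair $(\mathcal P_0,j)$ satisfying Assumption 1 with $\mu_j\in\mathcal C$, the learner of Section 3 satisfies*
$$\mathrm{CVaR}_\alpha\big(W(\hat\pi)\big)\ge W(\pi_j)-G(c_1,c_2,\beta)-2\varepsilon.$$
*Consequently $\mathrm{Reg}_n(M,N,\alpha)\le G(c_1,c_2,\beta)$.*

**Theorem 2 (Converse).** *Let $n\ge5$ and $\ell=2+\log(n|\mathcal S|)$, and suppose $\log M\ge9\ell^2$. Put*
$$\theta=1-\frac{3\ell}{\sqrt{\log M}},\qquad\beta^-=\Big\{\Big(1-\frac3n\Big)\beta-\frac1n\Big\}_+.$$
*Then*
$$\mathrm{Reg}_n(M,N,\alpha)\ge G(\theta c_1,\theta c_2,\beta^-)-\frac5n.$$

The slack in Theorem 2 does not depend on $\mathcal K$, $\mathcal C$ or the degree of overlap. The two theorems give the exact asymptotic value.

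**Corollary 1 (Exact minimax regret).** *Fix $\mathcal K$ and $\mathcal C$ with $G(0,0,0)\ge0$ and $G(1,1,0)>0$. Let $n\to\infty$ with $\log M/\log^2n\to\infty$. For arbitrary sequences $N\ge M$ and $\alpha\in(0,1]$,*
$$\frac{\mathrm{Reg}_n(M,N,\alpha)}{G(c_1,c_2,\beta)}\to1.$$
*If also $\log(1/\alpha)=o(\log M/\log n)$, then $\mathrm{Reg}_n(M,N,\alpha)/\mathrm{Reg}_n(M,N,1)\to1$.*

The condition $G(0,0,0)\ge0$ is automatic for in-class learners. The last assertion says that protecting a fixed lower tail costs nothing to first order.

For a known propensity, write $G_\mu(c)=G(c,c,0)$ when $\mathcal C=\{\mu\}$. Theorem 2 shows that this penalty cannot be improved at any $\mu$ beyond the stated slack, even by a learner that is told $\mu$. The next result removes the need to know $\mu$.

**Theorem 3 (One learner for all profiles).** *Suppose the propensity is known and $e(a\mid z)\ge\kappa>0$. Let $w=|\mathcal Z||\mathcal A||\mathcal Y|^{|\mathcal A|}$ and $1\le m<n$. For every class of $M$ policies there is a learner such that, for every $\mathcal P_0$ with this propensity,*
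$$
\mathbb EW(\hat\pi)\ge\max_j\Big\{W(\pi_j)-G_{\mu_j}\Big(\frac{\log M}{n-m}\Big)\Big\}-\frac1\kappa\sqrt{\frac{w\log(1+wn^2)}{2m}}-\frac5n .
$$

When $\log M/\log n\to\infty$, some $m=o(n)$ makes the last two terms $o(\sqrt{\log M/n})$. Proofs are in Appendix B.

## 5 Examples

### 5.1 Unknown propensity without an outcome model

Let $\mathcal A=\mathcal Y=\{0,1\}$ and $0<\kappa\le1/4$. Candidate propensities take values in any finite subset of $[\kappa,1-\kappa]$ that contains $\kappa$ and $3\kappa$. Let $\mathcal C$ contain all valid profiles, so the outcome regressions are unrestricted.

**Corollary 2.** *For both kinds of learner and $c_1\le c_2$,*
$$
G(c_1,c_2,\beta)=\frac{\sqrt{c_1}+\sqrt\beta}{\sqrt{8\kappa(1-\kappa)}}+O(c_2+\beta),\qquad G(c_1,c_2,\beta)\ge\frac1{12}\min\Big\{1,\frac{c_2}{2\kappa}\Big\}.
$$
*The implied constant depends only on $\kappa$.*

Hence, if $\log M\gg\log^2n$ and $c_2+\beta=o(\sqrt{c_1+\beta})$,
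$$\mathrm{Reg}_n(M,N,\alpha)\sim\frac{\sqrt{\log M}+\sqrt{\log(1/\alpha)}}{\sqrt{8\kappa(1-\kappa)\,n}}.$$
The nuisance class costs order $\log N/n$, and this order is necessary. By comparison, the inverse-propensity bound for CUBO is first order in the propensity error. Its doubly robust bound, like that of Athey & Wager (2021), needs a consistent outcome model to be of smaller order.

### 5.2 The cost of staying in the class

Consider a trial with two equally likely treatments and $\mathcal Y=\{0,\frac12,1\}$. Let $\mathcal C$ contain the profiles with $Y(0)=\frac12$, $Y(1)\in\{0,1\}$, and $Y(1)=1$ whenever $D=1$. The comparator treats only units that benefit, although it may miss some.

**Corollary 3.** *For all $n$ and $M$, $\mathrm{Reg}^{\rm all}_n(M,M,1)\le(\log_2M)/n$. If $\log^2n\ll\log M\le n$, then*
$$\mathrm{Reg}^{\rm in}_n(M,M,1)\ge\big(\tfrac14-o(1)\big)\sqrt{\log M/n}.$$

Thus no reward maximized over the class or its convex hull has the optimal rate here. This includes every tuning of CUBO. The lower bound uses only the sampling term of (2).

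## 6 Discussion

Formula (3) prices sampling uncertainty, estimation uncertainty and tail risk jointly, and the price is both attainable and necessary.

The result has three limits. It concerns finite label and outcome sets. It is worst-case over designs of a given size, so a particular class may be easier, and we do not obtain sharp constants for VC classes. Finally, the learner enumerates the candidates. Whether an optimization oracle suffices to attain $G$ in general remains open.

## A Related work

**Uncertainty in policy learning.** CUBO motivates our two-source decomposition and tail criterion, although its CVaR is taken over a posterior. Ye (2026) proves rate optimality for Bayesian-bootstrap policy learning. Barnhard et al. (2026) study the sampling variability of realized welfare. Van Parys et al. (2021) prove that relative-entropy penalties are optimal among conservative predictors of value, which is a different criterion from (1).

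**Comparator-dependent guarantees.** Sakhi et al. (2024) and Ryu et al. (2025) bound regret by smoothed second moments or variances of the comparator's importance-weighted reward. In our setting these are functions of the profile, and Theorems 1–3 identify the smallest such function. Wang & Shah (2024) estimate average effects under a sparse logistic propensity with no outcome model. Corollary 2 shows a related effect for policy learning with arbitrary finite propensity classes.

**Information and learning.** The closest exact results are for full-information prediction with many experts (Cesa-Bianchi et al., 1997; Vovk, 1998). Charging regret to information about the comparator is due to Russo & Van Roy (2016). Program (5) adapts exploration by optimization (Lattimore & György, 2021; Foster et al., 2022). Our converse uses random coding and soft covering (Wyner, 1975; Cuff, 2013), and the change of measure behind sphere-packing bounds (Csiszár & Körner, 2011). What is new here is formula (3) and the proof that these two kinds of argument meet exactly.

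## B Proofs

We use two forms of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $V_i\le b$ are independent and $\sum_i\mathbb EV_i^2\le u$, then
$$\mathbb P\Big\{\sum_i(V_i-\mathbb EV_i)>\sqrt{2ux}+bx/3\Big\}\le e^{-x}. \tag{6}$$
For $|f|\le b$, the underlying moment-generating-function bound and the variational formula for KL give
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\sqrt{2\,\mathbb E_\nu f^2\,\mathrm{KL}(\mu\|\nu)}+b\,\mathrm{KL}(\mu\|\nu)/3. \tag{7}$$

### B.1 Duality and the welfare guarantee

An *atom* $(z,p,p',Q)$ is the part of a configuration at one value of $U$, with arbitrary masses. Thus $p(s,t)=w_s\nu_s(t)$ with $w_s\ge0$ and $\nu_s\in\mathcal K(z,s)$. The measure $p'$ on pairs $(s,o)$ is nonnegative with mass $|p'|$, and $Q$ is a law on $\mathcal A$.

Extend $g$ homogeneously in $p$, and $J_1,J_2$ homogeneously in $p'$. Put
$$J_3=\sum_{s,o}\Big\{p'\log\frac{p'}p-p'+p\Big\}(s,o)\ge0.$$
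Summing over the atoms of a configuration recovers its gap and its three costs.

**Lemma 1 (Multipliers).** *There are $\psi$, $\lambda_0$ and $\lambda_1,\lambda_2,\lambda_3>0$ satisfying (4) such that every atom obeys*
$$g\le\sum_{s,t}p(s,t)\psi(z,s,t)+\lambda_0|p'|+\lambda_1J_1+\lambda_2J_2+\lambda_3J_3. \tag{8}$$

*Proof.* To each atom with finite costs attach the vector $(\delta_z\otimes p,|p'|,g,J_1,J_2,J_3)$. Let $\mathcal H$ consist of finite sums of these vectors, with the gap coordinate allowed to decrease and the cost coordinates to increase. Scaling $(p,p')$ scales the vector, so $\mathcal H$ is a convex cone. By Carathéodory's theorem, each sum needs at most $|\mathcal Z||\mathcal S||\mathcal T|+5$ atoms.

The cone is closed. Along a convergent sequence the masses are bounded, so the atoms converge along a subsequence. The gap is continuous, and the costs are nonnegative and lower semicontinuous.

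By (3), $\mathcal H$ is disjoint from the compact convex set $\mathcal C\times\{(1,G+\varepsilon,c_1,c_2,\beta)\}$. Some linear functional is therefore nonpositive on $\mathcal H$ and strictly positive on this set. Its gap coefficient is nonnegative and its cost coefficients are nonpositive.

The gap coefficient cannot vanish, since $(\mu,1,-1,c_1,c_2,\beta)\in\mathcal H$ for every $\mu\in\mathcal C$. Normalizing it to one gives (8), and gives (4) with strict inequality. A small increase in $\lambda_1,\lambda_2,\lambda_3$ makes them positive and preserves both. ∎

**Lemma 2 (Feasibility).** *Program (5) has a solution.*

*Proof.* Let $p$ range over probability laws $w_s\nu_s(t)$ with $w$ supported on $\operatorname{supp}q_2$ and $\nu_s\in\mathcal K(z,s)$. This set is compact and convex. Let $\Phi(p;\sigma,\Lambda)$ be the $p$-expectation of the integrand in (5).

The function $\Phi$ is continuous and affine in $p$. It is convex in $(\sigma,\Lambda)$, since $\log\xi$ is convex. By Sion's minimax theorem, it suffices to show that $\inf_{\sigma,\Lambda}\Phi\le0$ for each fixed $p$.

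Minimize $\mathbb E_p\xi$ over the kernels, temporarily allowing zero entries. A minimizer exists by compactness and lower semicontinuity. For each $o$ with $p(o)>0$, its two kernels are positive exactly on the supports of $D$ and $S$ given $o$. Put $p'(s,o)=\omega\,\xi(s,o)p(s,o)$ on the support of $p$, and zero elsewhere. The first-order conditions give
$$\Lambda_1(a\mid o)=p'(D=a\mid o),\qquad\Lambda_2(s\mid o)=p'(s\mid o).$$
With information quantities computed under $p'/|p'|$, it follows that
$$
-\lambda_3\sum p'\log\xi=|p'|\Big[\lambda_1\{I(D;O)+\mathrm{KL}(p'_D\|q_1)\}+\lambda_2\{I(S;O)+\mathrm{KL}(p'_S\|q_2)\}\Big].
$$
By data processing and convexity of KL, this is at least $\lambda_1J_1+\lambda_2J_2$ for the atom $(z,p,p',\bar q)$. Also,
$$\lambda_3J_3=-\lambda_0|p'|+\lambda_3\sum p'\log\xi+\lambda_3(1-|p'|).$$
Substituting in (8) yields
$$g\le\mathbb E_p\psi+\lambda_3(1-\omega\,\mathbb E_p\xi).$$
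This says $\Phi\le0$. In the in-class case we use $\sigma=\bar q$. Otherwise we use a point mass at a maximizer of $\mathbb E_pY(a)$. Approximating the kernels by strictly positive ones completes the proof. ∎

*Proof of Theorem 1.* Let $\xi_i$ be the value of $\xi(s_j(X_i),O_i)$ at step $i$, and let $m_i$ be its conditional mean given the earlier observations. Apply (5) with $s=s_j(x)$ and $\nu$ the law of $T$ given $X=x$, and integrate over $x$. Since $1-y\le-\log y$,
$$W(\pi_j)-W(\hat\pi_i)\le\mathbb E_{\mu_j}\psi+\lambda_3(1-\omega m_i)+\varepsilon\le\mathbb E_{\mu_j}\psi+\lambda_0-\lambda_3\log m_i+\varepsilon.$$

The weight updates telescope and the final weights are at most one. Hence
$$\prod_i\xi_i\ge M^{-\lambda_1/\lambda_3}N^{-\lambda_2/\lambda_3}.$$
The variable $E=\prod_i\xi_i/m_i$ has mean one. Averaging over $i$ and using (4),
$$W(\pi_j)-W(\hat\pi)\le G(c_1,c_2,\beta)+2\varepsilon+\frac{\lambda_3}n\log(\alpha E).$$
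If $0\le\zeta\le1/\alpha$ and $\mathbb E\zeta=1$, Jensen's inequality gives $\mathbb E[\zeta\log(\alpha E)]\le\log\mathbb E[\alpha\zeta E]\le0$. The claim follows. ∎

### B.2 The converse

Given a configuration, define
$$\tilde Q(s\mid u)=\Big(1-\frac1n\Big)Q(d(s)\mid u)\,P'(s\mid u,d(s))+\frac1{n|\mathcal S|}.$$
Undefined conditional laws are chosen arbitrarily on the relevant fiber of $d$. Let $\tilde Q_D$ be the image of $\tilde Q$ under $d$. Replacing $Q$ by $\tilde Q_D$ changes $v^{\rm in}$ by at most $1/n$.

For a finite measure $p$ on triples $(u,s,o)$, put
$$
\iota_1^p=\log\frac{p(d(s)\mid u,o)}{\tilde Q_D(d(s)\mid u)},\qquad\iota_2^p=\log\frac{p(s\mid u,o)}{\tilde Q(s\mid u)},\qquad F_r(p)=\sum p\,\iota_r^p.
$$

**Lemma 3 (Information densities).** *For $n\ge2$ and $r=1,2$,*
$$F_r(P')\le J_r+2/n,\qquad\iota_r^p\le\ell-2,\qquad\sum p\,(\iota_r^p)^2\le\ell F_r(p).$$

*Proof.* The first bound follows from $-\log(1-1/n)\le2/n$. The second holds because both reference kernels are at least $1/(n|\mathcal S|)$.

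For $x\le\ell-2$ we have $x^2\le\ell(x+e^{-x}-1)$. For negative $x$ this follows from Taylor's theorem. For positive $x$ it follows from $e^{-x}\ge(2-x)/(2+x)$. Sum this inequality against $p$ and use $\sum p\,e^{-\iota_r^p}\le\sum p$. ∎

*Proof of Theorem 2.* Fix a configuration feasible for $(\theta c_1,\theta c_2,\beta^-)$. Let $K=\lfloor N/M\rfloor$, so that $N\le2MK$.

**Step 1: the design.** A covariate value consists of $u$ and an array of labels $(S_{jk})_{j\le M,\,k\le K}$. All labels in row $j$ recommend the same treatment $D_j$. The stratum is $z(u)$. Candidate $(j,k)$ reads off $S_{jk}$, and its policy $\pi_j$ reads off $D_j$.

Under a reference law $\mathsf P_*$, draw $(U,T)$ from $P$. Given these, draw the $D_j$ independently from $\tilde Q_D(\cdot\mid U)$. Then draw the $S_{jk}$ independently from $\tilde Q(\cdot\mid U)$ conditioned on $d(S_{jk})=D_j$. Put
$$R_j=\frac{P(D_j\mid U,T)}{\tilde Q_D(D_j\mid U)},\qquad R_{jk}=\frac{P(S_{jk}\mid U,T)}{\tilde Q(S_{jk}\mid U)}.$$

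Let $\mathsf P_{jk}$ have density $R_{jk}$ with respect to $\mathsf P_*$, and let $W_{jk}$ denote its welfare. Under this law $(U,S_{jk},T)\sim P$, and the other labels are independent of $T$ given $(U,S_{jk})$. Hence candidate $(j,k)$ is valid, its profile lies in $\mathcal C$, and its welfare is $\mathbb E_PY(D)$.

Define laws $\mathsf P'_*$ and $\mathsf P'_{jk}$ of $(X,O)$ in the same way, with $(P',O)$ in place of $(P,T)$. The divergence of $\mathsf P'_{jk}$ from the observed law of $\mathsf P_{jk}$ equals $J_3$.

**Step 2: a policy does well on few instances.** Let $B=n^3|\mathcal S|$. We attach to each permitted policy $\pi$ a set $\mathcal L_1$ of rows and a set $\mathcal L_2$ of pairs, each of size at most $B$, such that
$$W_{jk}(\pi)\le v+2/n\quad\text{whenever }j\notin\mathcal L_1\text{ and }(j,k)\notin\mathcal L_2. \tag{9}$$

In the in-class case, write $\pi=\sum_j\rho_j\pi_j$. Take $\mathcal L_1=\{j:\rho_j>1/n\}$ and $\mathcal L_2=\emptyset$. This works because $W_{jk}(\pi_{j'})\le v^{\rm in}+1/n$ for $j'\ne j$.

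In the unrestricted case, let $f=\sum_a\pi(a\mid X)Y(a)\in[0,1]$. In $L_2(\mathsf P_*)$,
$$W_{jk}(\pi)=\mathbb E_*f+\langle f,R_j-1\rangle+\langle f,R_{jk}-R_j\rangle.$$
We have $\mathbb E_*f\le v^{\rm all}$, because the labels are independent of $T$ given $U$.

Given $(U,T)$, the variables $R_j-1$ are independent and centered. Given also all the $D_j$, the variables $R_{jk}-R_j$ are independent and centered. Together they form an orthogonal family, with squared norms at most $n|\mathcal S|$. By Bessel's inequality, at most $B$ of the inner products exceed $1/n$. Their indices form the two sets.

**Step 3: the learner misses the true index.** Under $(\mathsf P'_*)^n$, let $L_j$ and $L_{jk}$ be the products over the sample of $e^{\iota_1^{P'}}$ and $e^{\iota_2^{P'}}$, evaluated at $(U,S_{jk},O)$. Then $L_{jk}$ is the density of $(\mathsf P'_{jk})^n$. Put $H=4n^2B$, so that $\log H\le5\ell$, and define
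$$\Omega_{jk}=\{L_j\le M/H,\ L_{jk}\le N/H\}.$$

Let $h$ be $\log M$ or $\log N$. By Lemma 3, the corresponding log-likelihood ratio has mean at most $h-3\ell\sqrt h+2\le h$ under $(\mathsf P'_{jk})^n$. Its summands have total second moment at most $\ell h$. By (6) with $x=\log n\le\ell$, with probability at least $1-1/n$ it is at most
$$h-3\ell\sqrt h+2+\ell\sqrt{2h}+\ell^2/3\le h-5\ell.$$
Here we used $\sqrt h\ge3\ell\ge10$. Thus $(\mathsf P'_{jk})^n(\Omega_{jk}^c)\le2/n$.

Return to $(\mathsf P'_*)^n$ and put $V_j=K^{-1}\sum_kL_{jk}\mathbf 1_{\Omega_{jk}}$. Given the sampled values of $(U,O,D_j)$, the $L_{jk}$ are independent with mean $L_j$. Separating off-diagonal and diagonal terms,
$$\mathbb EV_j^2\le\frac MH+\frac N{KH}\le\frac{3M}H.$$

Let $\mathcal L_1,\mathcal L_2$ be the sets attached to the learner's output. By Cauchy–Schwarz,
$$\frac1M\sum_j\mathbb E\big[V_j\mathbf 1\{j\in\mathcal L_1\}\big]\le\sqrt{\frac{3M}H\cdot\frac BM}=\frac{\sqrt3}{2n}.$$
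Also,
$$\frac1{MK}\sum_{j,k}\mathbb E\big[L_{jk}\mathbf 1_{\Omega_{jk}}\mathbf 1\{(j,k)\in\mathcal L_2\}\big]\le\frac{NB}{HMK}\le\frac1{2n^2}.$$
These bounds sum to at most $1/n$. By (9), there is a pair $(j,k)$ for which the event
$$\mathcal B=\{W_{jk}(\hat\pi)\le v+2/n\}$$
has probability at least $1-3/n$ under $(\mathsf P'_{jk})^n$.

**Step 4: return to the true law.** If $\beta^-=0$, the two observed laws agree. Then $\mathrm{CVaR}_\alpha(W_{jk}(\hat\pi))\le\mathbb EW_{jk}(\hat\pi)\le v+5/n$.

If $\beta^->0$, data processing applied to $\mathcal B$ gives
$$\Big(1-\frac3n\Big)\log\frac1{\mathsf P_{jk}^n(\mathcal B)}\le n\beta^-+\log2\le\Big(1-\frac3n\Big)\log\frac1\alpha.$$
Hence $\mathsf P^n_{jk}(\mathcal B)\ge\alpha$, and the CVaR is at most $v+2/n$.

In both cases the regret is at least $g-5/n$. Take the supremum over configurations. ∎

### B.3 Exact asymptotics and adaptation

**Lemma 4 (Tail level).** *Let $n\ge2$ and $\sqrt{c_r^+}=\sqrt{c_r+2/n}+\sqrt{\ell\beta}$. Then*
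$$G(c_1,c_2,\beta)\le G(c_1^+,c_2^+,0)+1/n.$$

*Proof.* Fix a feasible configuration, and write $P$ also for $P_{U,S,O}$. Let $\sqrt{p_t}=(1-t)\sqrt{P'}+t\sqrt P$. Since $\sum(\sqrt P-\sqrt{P'})^2\le J_3\le\beta$, Cauchy–Schwarz and Lemma 3 give, for $0<t<1$,
$$\frac{d}{dt}F_r(p_t)=2\sum\sqrt{p_t}\,(\sqrt P-\sqrt{P'})\,\iota_r^{p_t}\le2\sqrt{\ell\beta F_r(p_t)}.$$
Therefore $\sqrt{F_r(P)}\le\sqrt{F_r(P')}+\sqrt{\ell\beta}\le\sqrt{c_r^+}$.

The configuration $(P,P,\tilde Q_D)$ has $J_1=F_1(P)$, $J_2\le F_2(P)$ and $J_3=0$. Its gap is at least $g-1/n$. ∎

*Proof of Corollary 1.* Concavity and $G(0,0,0)\ge0$ imply $G(tx)\ge tG(x)$ for $t\in[0,1]$. In particular $G(c_1,c_2,0)\ge\min(c_1,1)G(1,1,0)$, so terms of order $1/n$ are negligible. Also $\theta\to1$.

If $\log(1/\alpha)\to\infty$, then $\beta^-/\beta\to1$, and Theorems 1 and 2 give the ratio. If $\log(1/\alpha)=o(\log M/\log n)$, then $c_r^+/c_r\to1$. Lemma 4 then gives $G(c_1,c_2,\beta)\sim G(c_1,c_2,0)$, and the theorems give both assertions. Every subsequence has a further subsequence of one of these two types. ∎

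*Proof of Theorem 3.* A profile is determined by the law $\mu$ of $(Z,D,(Y(a))_a)$, which has $w$ entries. Round these down to multiples of $1/(wn^2)$ and renormalize, obtaining $\mu^\circ$. There are at most $(1+wn^2)^w$ rounded profiles.

We can write $\mu=(1-\gamma)\mu^\circ+\gamma\mu''$ for a profile $\mu''$ and some $\gamma\le n^{-2}$. Mixing configurations shows that $G_\mu$ is concave in $\mu$. Since $|G|\le1$, it follows that $G_{\mu^\circ}\le G_\mu+2\gamma$.

For each rounded profile, run the learner of Theorem 1 on the first $n-m$ observations, with $\alpha=1$ and $2\varepsilon=1/n$.

Fix $j$, and reweight $\mathcal P_0$ by the ratio $\mu_j^\circ/\mu_j$. The new law is unconfounded with the same propensity, gives candidate $j$ the profile $\mu_j^\circ$, and is within $\gamma$ of $\mathcal P_0$ in total variation. Returning to $\mathcal P_0$ increases expected regret by at most $2\gamma$ through welfare and $2n\gamma$ through the sample. The run for $\mu_j^\circ$ therefore has expected regret against $\pi_j$ at most $G_{\mu_j}(\log M/(n-m))+5/n$.

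Select among the runs by inverse-propensity-weighted welfare on the last $m$ observations. The scores are unbiased and lie in $[0,1/\kappa]$. Hoeffding's maximal inequality bounds the expected selection loss by $\kappa^{-1}\sqrt{w\log(1+wn^2)/(2m)}$. ∎

### B.4 The examples

*Proof of Corollary 2.* Put $\delta=c_2+\beta$. The expansion is trivial when $\delta$ exceeds a constant depending on $\kappa$, so assume that it is small.

**Upper bound.** It suffices to bound $G^{\rm in}$. Fix a feasible configuration, and let $V(u,s)$ be the total variation distance between $P_{O\mid u,s}$ and $P'_{O\mid u}$. Pinsker's inequality, applied through $P'_{O\mid u,s}$, gives $\mathbb E_{P'}V^2\le\delta$. The pointwise bound $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ then gives $\mathbb E_PV^2\le4\delta$.

Let $\bar e(u)$ be the projection of $P'(A=1\mid u)$ onto $[\kappa,1-\kappa]$. Let $\bar m_a(u)=\mathbb E_{P'}[Y\mid A=a,u]$ and $m_a(u,s)=\mathbb E_P[Y(a)\mid u,s]$. If $e_s$ is the propensity in label $s$, then
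$$|e_s-\bar e|\le V,\qquad|P'(A=1\mid u)-\bar e|\le V,\qquad|m_a-\bar m_a|\le V/\kappa.$$
The last bound follows by integrating $\mathbf 1\{A=a\}(Y-\bar m_a)$ under the two laws. Define
$$\Gamma=\bar m_1-\bar m_0+\frac{A(Y-\bar m_1)}{\bar e}-\frac{(1-A)(Y-\bar m_0)}{1-\bar e},\qquad f=\{D-Q(1\mid U)\}\Gamma.$$
The doubly robust identity reads
$$\mathbb E_P[\Gamma\mid U,S]-(m_1-m_0)=(e_S-\bar e)\Big\{\frac{m_1-\bar m_1}{\bar e}+\frac{m_0-\bar m_0}{1-\bar e}\Big\}=O(V^2).$$
Hence $g^{\rm in}=\mathbb E_Pf+O(\delta)$.

Let $P''(u,a,o)=P'(u,o)Q(a\mid u)$. Then $\mathbb E_{P''}f=0$ and $\mathrm{KL}(P'_{U,D,O}\|P'')=J_1$. By Cauchy–Schwarz,
$$(\bar m_1-\bar m_0)^2+\frac{\bar m_1(1-\bar m_1)}{\bar e}+\frac{\bar m_0(1-\bar m_0)}{1-\bar e}\le\frac1{4\bar e(1-\bar e)}.$$
The left side differs from $\mathbb E_{P'}[\Gamma^2\mid U]$ by $O(|P'(A=1\mid U)-\bar e|)$. Thus
$$\mathbb E_{P''}f^2\le\tfrac14\mathbb E_{P'}\Gamma^2\le\frac1{16\kappa(1-\kappa)}+O(\sqrt\delta).$$
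By Pinsker's inequality, the same bound holds for $\mathbb E_Pf^2$. Applying (7) to $(P',P'')$ and to $(P',P)$ proves the upper bound.

**Leading lower bound.** It suffices to bound $G^{\rm all}$. Take $U$ constant, $D$ and $Q$ uniform, and propensity $\kappa$. Let $P^{(t)}$ satisfy
$$\mathbb E[Y(1)\mid D]=\frac12+\frac{(2D-1)t}\kappa,\qquad\mathbb E[Y(0)\mid D]=\frac12-\frac{(2D-1)t}{1-\kappa}.$$
Take $P=P^{(t)}$, and let $P'$ be the observed law of $P^{(t')}$, where $0\le t'\le t$. Then $g^{\rm all}=t/\{2\kappa(1-\kappa)\}$ and
$$J_1=J_2=\frac{2t'^2}{\kappa(1-\kappa)}(1+O(t)),\qquad J_3=\frac{2(t-t')^2}{\kappa(1-\kappa)}(1+O(t)).$$
Choosing $t'$ and $t$ so that $J_1=c_1$ and $J_3=\beta$ gives the leading term.

**Nuisance lower bound.** Take $U$ constant, $Q$ uniform and $P'=P_{U,S,O}$. Let $D$ and $e\in\{\kappa,3\kappa\}$ be independent and uniform, and let $Y(0)$ be an independent fair bit. At $e=\kappa$ and $e=3\kappa$, give $Y(1)$ the means $1$ and $\frac13$ when $D=1$, and the means $0$ and $\frac23$ when $D=0$.

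Given either value of $D$, the observations $(1,1)$ and $(1,0)$ each have probability $\kappa$. So $O$ is independent of $D$, and $J_1=0$. Bounding KL by the $\chi^2$-divergence gives $J_2\le\kappa+\kappa^2/(1-2\kappa)\le2\kappa$. The gap is $\frac7{12}-\frac12=\frac1{12}$. Concavity and $G(0,0,0)\ge0$ complete the proof. ∎

*Proof of Corollary 3.* Since $\beta=0$, we have $P'=P_{U,S,O}$. At one value of $U$, let $x,y,y'$ be the masses of $(D,Y(1))=(1,1),(0,1),(0,0)$. This value contributes $\frac12\min(x,y'-y)$ to $g^{\rm all}$.

Let $I(x,y,y')$ be its contribution to $I(D;Y(1)\mid U)$. Then
$$\frac{\partial I}{\partial x}=\log\frac{x+y+y'}{x+y}\ge0.$$
If $x_0=\min(x,y'-y)$ is positive, it follows that
$$I(x,y,y')\ge I(x_0,y,y')\ge x_0\log\frac{x_0+y+y'}{x_0+y}\ge x_0\log2.$$
Summing over $U$ and using $I(D;Y(1)\mid U)=2I(D;O\mid U)$ gives $G^{\rm all}(c,c,0)\le c/\log2$. Theorem 1 proves the first claim.

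For the second, take $U$ constant, $Y(1)=1$, $Q$ uniform, and $P(D=1)=(1+\sqrt c)/2$ with $c\le1$. The $\chi^2$ bound gives $J_1=J_2\le c$, while $g^{\rm in}=\sqrt c/4$. Apply Theorem 2. ∎
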